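# CLUSTERING LARGE GAUSSIAN SUBSPACES OF UNEQUAL DIMENSIONS: THE MINIMAX RATE FOR WELL-CONDITIONED COVARIANCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The problem of grouping $K$ complex Gaussian subspaces of $\mathbb C^M$ by their generating covariance is considered, when only the subspaces are observed. Their dimensions may all differ, within $[\epsilon M,(1-\epsilon)M]$. The covariances are unknown, have trace $M$, and have bounded condition number. We show that a $2\times2$ determinant built from four projection matrices measures the squared Frobenius distance between two covariances up to constant factors, whatever the four dimensions. If every cluster has at least $m\ge2$ members and $2m<K\le e^{M^2}$, the minimax squared separation for exact recovery is of order $\sqrt{(\log K)/m}+(\log K)/M$. Access to the full Gaussian samples would not improve this order. It is attained by exhaustive search in general, and in polynomial time for bounded $m$. If singleton clusters are allowed, recovery from subspaces is impossible even at squared separation $M/8$. The determinant also gives a test that uses only the subspaces and is asymptotically standard Gaussian when all four covariances coincide.

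***Index Terms*—** Subspace Clustering, Grassmann Manifold, Random Matrix Theory, Minimax Separation.

## 1. INTRODUCTION

Multi-antenna systems often group users whose channels have the same spatial covariance and then serve each group as a unit [1]. The column space of a channel matrix is a natural feature for this task, because it is unaffected by unknown gains, invertible precoders or correlation at the user side. However, users with different numbers of antennas produce subspaces of different dimensions. Geometric distances between such subspaces exist [2], but they are not designed to decide whether the same covariance generated both.

The objective of this paper is to determine when the groups can be recovered from the subspaces alone.

Pereira, Mestre and Gregoratti [3, 4] compare two subspaces through the projection–Frobenius similarity, standardised by its large-dimensional mean and variance under equal covariances. Their paper [4], which is our starting point, estimates these two parameters consistently. Central limit theorems for a wider family of distances appear in [5]. Two issues remain. First, the estimators of [4] use the singular values of the observations, as do covariance tests such as [6], so they cannot be computed from subspaces. Second, standardising under equality does not guarantee that different covariances are told apart. To our knowledge, no recovery guarantee is available for unequal dimensions and unknown covariances when only subspaces are observed.

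We settle this question up to constants, for dimensions and codimensions proportional to $M$ and covariances of bounded condition number. The main tool is an identity involving four subspaces, in which the unknown effect of the dimensions factors out (Section 2). It gives exact recovery for any number of sufficiently separated clusters with at least two members each (Section 3), and a self-normalised test (Section 4). Section 5 proves a matching lower bound on the separation. It also shows that singletons cannot be allowed, and that traces of products of at most three projections do not identify the clusters to leading order.

The rate has the form known for isotropic Gaussian location mixtures [7, 8], with dimension $M^2$ and noise variance $1/M$. Those results do not apply here, because members of one cluster have different mean projections when their dimensions differ.

## 2. PRELIMINARIES

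### 2.1. Signal Model

For $k=1,\dots,K$, let

$$X_k=R_k^{1/2}G_kT_k,\qquad P_k=X_k(X_k^HX_k)^{-1}X_k^H. \tag{1}$$

The $G_k\in\mathbb C^{M\times N_k}$ are independent, with i.i.d. standard circular complex Gaussian entries. The $T_k$ are arbitrary invertible matrices and do not affect $P_k$. The model of [4] has $T_k=I$. We observe only $P_1,\dots,P_K$, which follow the Grassmannian distributions studied in [9].

Fix $\epsilon\in(0,1/2)$ and $\kappa\ge2$. Throughout, we assume:

- **(As1)** $\epsilon M\le N_k\le(1-\epsilon)M$.
- **(As2)** $\operatorname{tr}R_k=M$ and $\kappa^{-1}I\preceq R_k\preceq\kappa I$.

The trace condition fixes the scale of $R_k$, on which $P_k$ does not depend. The covariances need not commute. The letters $c,C$ denote positive constants that depend only on $\epsilon,\kappa$ and may change from line to line.

Write $\langle Y,Z\rangle=\operatorname{tr}(YZ^H)$, $\tau=M^{-1}\operatorname{tr}$, $P^\perp=I-P$ and $d_{jk}=\|R_j-R_k\|_F$. The true partition $\mathcal C_0$ puts $j$ and $k$ together when $R_j=R_k$. Its separation $\delta$ is the smallest nonzero $d_{jk}$, with $\delta=\infty$ if there is one cluster.

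### 2.2. Subspace Comparison Using Quartets

Let $Q_k=R_k(R_k+t_kI)^{-1}$, where $t_k>0$ is determined by $\operatorname{tr}Q_k=N_k$. The assumptions give $c\le t_k\le C$. This matrix is the known deterministic equivalent of $P_k$ [5, 10]. We need the following error bound, proved in Section 7.1.

**Lemma 2.1.** $\|\mathbb EP_k-Q_k\|_F\le CM^{-3/2}$.

The difficulty is that $t_k$ is unknown and depends on both $N_k$ and $R_k$. To eliminate it, consider

$$A_{jk}=P_jP_k^\perp,\qquad B_{jk}=P_j^\perp P_k .$$

With $\mathcal L_{jk}(Y)=(R_j+t_jI)^{-1}Y(R_k+t_kI)^{-1}$, their deterministic equivalents are

$$Q_j(I-Q_k)=t_k\,\mathcal L_{jk}(R_j),\qquad (I-Q_j)Q_k=t_j\,\mathcal L_{jk}(R_k). \tag{2}$$

The same invertible map acts on both covariances. Hence the two matrices in (2) are proportional exactly when $R_j=R_k$. The scalar analogue is the cancellation of a nuisance parameter from a ratio of discordant responses in Rasch's model [11].

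To detect proportionality in the presence of noise, we correlate the pair with an independent pair. For distinct $j,k,p,q$, define the *quartet statistic* $D_{jk,pq}$ by

$$\Gamma_{jk,pq}=\begin{pmatrix}\langle A_{jk},A_{pq}\rangle&\langle A_{jk},B_{pq}\rangle\\ \langle B_{jk},A_{pq}\rangle&\langle B_{jk},B_{pq}\rangle\end{pmatrix},\qquad D_{jk,pq}=\frac1M\operatorname{Re}\det\Gamma_{jk,pq}. \tag{3}$$

Its population version is $\bar D_{jk,pq}=M^{-1}\operatorname{Re}\det\mathbb E\Gamma_{jk,pq}$.

**Theorem 2.2.** Assume (As1)–(As2), and let $j,k,p,q$ be distinct.

(i) If $R_j=R_k$, then $|\bar D_{jk,pq}|\le C/M$, whatever $R_p$ and $R_q$ are.

(ii) If $R_p=R_j$ and $R_q=R_k$, then
$$c\,d_{jk}^2-C/M\le\bar D_{jk,pq}\le C\,d_{jk}^2+C/M.$$

*Proof.* By independence, $\mathbb E\Gamma$ is obtained by replacing each projection by its mean. Let $\Gamma^0$ be obtained by using the $Q$'s instead. The entries of both matrices have modulus at most $M$, and they differ by at most $C/M$ by Lemma 2.1. Hence $|\bar D-M^{-1}\operatorname{Re}\det\Gamma^0|\le C/M$.

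In case (i), the rows of $\Gamma^0$ are proportional by (2).

In case (ii), put $R=R_j$ and $R'=R_k$. Then

$$\langle\mathcal L_{jk}Y,\mathcal L_{pq}Z\rangle=\operatorname{tr}(FYF'Z^H),$$

where $F=(R+t_pI)^{-1}(R+t_jI)^{-1}$ and $F'=(R'+t_kI)^{-1}(R'+t_qI)^{-1}$. Both are Hermitian with spectrum in $[c,C]$. This expression is therefore an inner product, whose norm $\|\cdot\|_*$ is within constant factors of $\|\cdot\|_F$. By (2), $\det\Gamma^0$ is a positive multiple of a Gram determinant:

$$\det\Gamma^0=t_jt_kt_pt_q\,\|R\|_*^2\,\min_{z\in\mathbb C}\|R'-zR\|_*^2. \tag{4}$$

Here $M\le\|R\|_F^2\le\kappa^2M$, and $z=1$ gives the upper bound. For the lower bound, taking traces gives $|1-z|\sqrt M\le\|R'-zR\|_F$. Consequently $\|R'-R\|_F\le(1+\kappa)\|R'-zR\|_F$ for every $z$. □

## 3. CLUSTERING OF SUBSPACES

We describe two procedures and then state their guarantees. Both use a threshold $\lambda>0$, and neither needs the number of clusters.

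The *linking rule* puts $j$ and $k$ together if $D_{jk,pq}\le\lambda$ for all distinct $p,q\notin\{j,k\}$. It takes $O(K^2M^3+K^4M^2)$ operations. Comparing two items through all the remaining ones is also the principle of the COD method for clustering variables [12].

The *tournament* takes advantage of larger clusters by averaging. It selects a partition through pairwise tests, in the manner of Le Cam and Birgé [13]. Its candidates are the partitions whose blocks all have at least $m\ge2$ elements. For such a partition $\mathcal C$, let $\mathcal C(j)$ be the block containing $j$, and set

$$w_{\mathcal C}(j,k)=\frac{\mathbf 1\{k\in\mathcal C(j),\ k\ne j\}}{|\mathcal C(j)|-1}.$$

For two candidates, define

$$\pi^{\mathcal C,\mathcal C'}_{jkpq}=\mathbf 1\{k\notin\mathcal C(j)\}\,w_{\mathcal C'}(j,k)\,w_{\mathcal C}(j,p)\,w_{\mathcal C}(k,q), \tag{5}$$

$$S(\mathcal C,\mathcal C')=\sum_{j,k,p,q}\pi^{\mathcal C,\mathcal C'}_{jkpq}\,(D_{jk,pq}-\lambda).$$

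Only quadruples of distinct indices receive weight. The score measures the evidence for separating the pairs that $\mathcal C$ separates and $\mathcal C'$ joins. The tournament returns the candidate $\mathcal C$ such that $S(\mathcal C,\mathcal C')>S(\mathcal C',\mathcal C)$ for every other candidate $\mathcal C'$. There is at most one, and the output is arbitrary if there is none.

**Theorem 3.1.** Assume (As1)–(As2). Let $K\ge4$ and $0<\alpha\le1/2$, and put

$$\ell=\log(K/\alpha),\qquad \psi_m=\sqrt{\ell/m}+\ell/M .$$

There are $c_1,C_1>0$, depending only on $\epsilon,\kappa$, such that each of the following holds with probability at least $1-\alpha$.

(i) If $C_1\psi_2\le\lambda\le c_1\delta^2$, the linking rule decides correctly for all pairs $j,k$ of which neither is alone in its cluster.

(ii) If all clusters have at least $m\ge2$ members and $C_1\psi_m\le\lambda\le c_1\delta^2$, the tournament returns $\mathcal C_0$.

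*Proof.* See Section 7.2. □

The theorem is nonasymptotic and allows unbalanced clusters. The choice $\lambda=C_1\psi_m$ requires no knowledge of $\delta$.

## 4. DISTRIBUTION UNDER $H_0$

Suppose that $R_1=R_3$ and $R_2=R_4$, and that we must decide whether to merge the two groups. The null hypothesis is $H_0:R_1=R_2$. By Theorem 2.2, $D_{12,34}$ needs no estimated centring. Its scale can be estimated from the same four subspaces. Define

$$\hat U=A_{12}-\frac{\operatorname{tr}A_{12}}{\operatorname{tr}B_{12}}B_{12},\qquad \hat V=A_{34}-\frac{\operatorname{tr}A_{34}}{\operatorname{tr}B_{34}}B_{34},$$

$$2\hat\sigma^2=\frac{\tau(\hat U\hat U^H\hat V\hat V^H)\,\tau(\hat U^H\hat U\hat V^H\hat V)}{\tau(\hat U\hat U^H)\,\tau(\hat V\hat V^H)}+\frac{|\tau(\hat U^2\hat V^2)|^2}{\tau(\hat U^2)\,\tau(\hat V^2)}, \tag{6}$$

$$\hat z=\frac{M\,D_{12,34}}{|\langle B_{12},B_{34}\rangle|\,\hat\sigma}.$$

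Set $\hat z=+\infty$ if a denominator vanishes.

**Theorem 4.1.** Let $M\to\infty$ along any sequence satisfying (As1)–(As2), with $R_1=R_3$ and $R_2=R_4$. Under $H_0$, $\hat z$ converges in law to $\mathcal N(0,1)$. If $\|R_1-R_2\|_F\to\infty$, then $\hat z\to+\infty$ in probability.

*Proof.* See Section 7.3. □

## 5. FUNDAMENTAL LIMITS

The separation in Theorem 3.1 is necessary, even for a procedure that sees the full samples.

**Theorem 5.1.** Let $m\ge2$ and $K>2m$, and fix any dimensions satisfying (As1). Suppose that

$$0<\delta^2\le\frac1{250}\min\Big\{\sqrt{\frac{\log K}{m}}+\frac{\log K}{M},\ M\Big\}.$$

Then every estimator based on $(R_k^{1/2}G_k)_{k\le K}$ errs with probability at least $1/3$ for some configuration that satisfies (As2), has two clusters of size at least $m$, and has separation $\delta$.

*Proof.* See Section 7.4. □

Take $\alpha=1/K$ in Theorem 3.1. For $m\ge2$ and $2m<K\le e^{M^2}$, the two theorems identify the minimax separation:

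$$\delta_{\min}^2\asymp\sqrt{\frac{\log K}{m}}+\frac{\log K}{M}. \tag{7}$$

In this range, discarding everything but the subspaces costs at most a constant factor. The restriction $m\ge2$ is essential.

**Proposition 5.2.** Let $K\ge2$, fix dimensions satisfying (As1), and allow singleton clusters. Every estimator based on the subspaces errs with probability at least $1/2$ for some configuration satisfying (As2) with $\delta^2\ge M/8$.

*Proof.* Let $J$ be diagonal, with $\lfloor M/2\rfloor$ entries $+1$, as many entries $-1$, and one zero if $M$ is odd. Take $R_1=\dots=R_{K-1}=I$ and $R_K=I+\frac12WJW^H$, with $W$ Haar unitary. After averaging over $W$, the law of $P_K$ is unitarily invariant, and so equals its law when $R_K=I$. The estimator therefore returns the one-block partition with the same probability in both cases. □

Finally, products of four projections cannot be replaced by shorter ones at leading order. In particular, the limits of the projection–Frobenius similarities $\tau(P_jP_k)$ do not determine the partition.

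**Proposition 5.3.** Fix distinct rationals $\gamma,\gamma'\in[\epsilon,1-\epsilon]$. Let $M\to\infty$ through multiples of 8 for which $\gamma M$ and $\gamma'M$ are integers. Consider two groups of fixed sizes, with subspace dimensions $\gamma M$ and $\gamma'M$ respectively. There are two assignments of covariances, constant on each group and satisfying (As2), with the following properties.

(i) The two covariances coincide in the first assignment. In the second, their squared distance is a fixed positive multiple of $M$.

(ii) The normalised trace of any product of at most three projections equals the same constant plus $O_P(1/M)$ under both assignments.

*Proof.* Let $\phi(x)=x/(1-x)$. By continuity there are arbitrarily small $u,u'>0$ with

$$\frac{\phi(\gamma+u)}{\phi(\gamma-u)}=\frac{\phi(\gamma'+u')}{\phi(\gamma'-u')}.$$

Given a traceless diagonal $Z$ with $\|Z\|\le2$, take the two covariances proportional to $\phi(\gamma I+uZ)$ and $\phi(\gamma'I+u'Z)$. After normalisation they satisfy (As2) for small $u,u'$. Their matrices $Q$ are $\gamma I+uZ$ and $\gamma'I+u'Z$.

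For the first assignment, let $Z$ have entries $\pm1$ in equal proportions. The covariances then coincide. For the second, let $Z$ have entries $-2,0,2$ in proportions $\frac18,\frac34,\frac18$. If the covariances coincided, then for some $\rho$ the quadratic equation

$$(\gamma+uz)(1-\gamma'-u'z)=\rho\,(\gamma'+u'z)(1-\gamma-uz)$$

would have three roots and so hold identically. Its leading coefficient would give $\rho=1$, and its constant term would give $\gamma=\gamma'$. The covariances thus differ. Since their entries and proportions do not depend on $M$, (i) follows.

By cyclicity and $P_k^2=P_k$, a trace of at most three projections reduces to one with distinct indices. By Lemma 2.1 and the concentration bound (9) below, its normalised value is $\tau(f(Z))+O_P(1/M)$ for a fixed polynomial $f$ of degree at most three. Both choices of $Z$ have moments $0,1,0$ of orders one to three, which proves (ii). □

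## 6. CONCLUSION

For proportional dimensions and well-conditioned covariances, Gaussian subspaces of unequal dimensions can be clustered from the subspaces alone. Two members per cluster are necessary, and they suffice at the separation (7). The constants in that rate have not been determined, and ill-conditioned covariances are not covered. The tournament is an exhaustive search. Whether (7) can be reached in polynomial time for growing $m$ remains open. The low-degree bounds of [8] for location mixtures suggest an obstacle when there are many clusters.

## 7. APPENDIX: PROOFS

### 7.1. Concentration and Moments

Lipschitz constants refer to the Euclidean sum of Frobenius norms. Haar measure on the unitary group satisfies a logarithmic Sobolev inequality with constant $6/M$ [14, Theorem 15]. By tensorisation and Herbst's argument, a real $L$-Lipschitz function $f$ of independent Haar unitaries satisfies

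$$\log\mathbb Ee^{f-\mathbb Ef}\le3L^2/M. \tag{8}$$

We may generate $P_k$ as the projection onto the range of $Y$, the first $N_k$ columns of $R_k^{1/2}W$, with $W$ Haar. For two unitaries $W,W'$, with $\#$ denoting the pseudo-inverse,

$$\|P-P'\|_F=\sqrt2\,\|P'^\perp(Y-Y')Y^\#\|_F\le\sqrt2\,\kappa\|W-W'\|_F .$$

Hence every real $L$-Lipschitz function of $(P_1,\dots,P_K)$ satisfies

$$\log\mathbb Ee^{f-\mathbb Ef}\le CL^2/M. \tag{9}$$

Put $\bar P_k=\mathbb EP_k$ and $\Xi_k=P_k-\bar P_k$. By (9), $\langle\Xi_k,Y\rangle$ is sub-Gaussian on the scale $C\|Y\|_F/\sqrt M$ for every fixed matrix $Y$.

Now drop the index $k$ and choose a basis in which $R=\operatorname{diag}(r_a)$. The law of $P$ is invariant under conjugation by diagonal unitaries. We call this *phase invariance*.

The law of the subspace is also invariant under $R^{1/2}e^{sS}R^{-1/2}$ for skew-Hermitian $S$. With $Y=R^{1/2}SR^{-1/2}$, the derivative of $P$ at $s=0$ is

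$$P^\perp YP+PY^HP^\perp=P^\perp YP-PR^{-1}YRP^\perp.$$

The corresponding derivative of any polynomial in the entries of $P$ has mean zero. The right-hand side is complex-linear in $Y$, so this conclusion extends to all complex $Y$. Taking $Y=r_ae_ae_b^T$ gives

$$\mathbb E\,\partial_{ab}f=0,\qquad \partial_{ab}P_{uv}=r_aP^\perp_{ua}P_{bv}-r_bP_{ua}P^\perp_{bv}, \tag{10}$$

where $\partial_{ab}$ acts on polynomials $f$ by the product rule.

*Proof of Lemma 2.1.* Apply (10) to $f=P_{ab}$ and sum over $b$. This gives the diagonal entries of

$$NR(I-\bar P)=\mathbb E[P\operatorname{tr}(RP^\perp)],$$

and both sides are diagonal by phase invariance. With $\tilde t=\operatorname{tr}(R(I-\bar P))/N\in[c,C]$, the identity reads

$$(R+\tilde tI)\bar P-R=N^{-1}\mathbb E[\Xi\operatorname{tr}(R\Xi)].$$

Pair the right-hand side with a matrix of unit Frobenius norm. Cauchy–Schwarz and (9) bound the result by $C\|R\|_F/(NM)\le CM^{-3/2}$. This proves the lemma with $\tilde t$ in place of $t$.

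Taking traces gives $|\operatorname{tr}R(R+\tilde tI)^{-1}-N|\le C/M$. The derivative of this trace in $\tilde t$ has modulus at least $cM$ on the relevant interval. Hence $|t-\tilde t|\le CM^{-2}$, and replacing $\tilde t$ by $t$ costs at most $CM^{-3/2}$. □

**Lemma 7.1.** Let $v(a)=r_at/(r_a+t)^2$. Uniformly for $b\ne u$,

$$\mathbb E|P_{bu}|^2=\frac{v(b)v(u)}{\sum_av(a)}+O(M^{-3/2}).$$

*Proof.* For distinct $a,b,u$, apply (10) to $P_{au}P_{ub}$:

$$\mathbb E\big[(r_aP^\perp_{aa}+r_bP_{aa})|P_{bu}|^2\big]=\mathbb E\big[(r_aP_{bb}+r_bP^\perp_{bb})|P_{au}|^2\big].$$

By (9), Hölder's inequality and Lemma 2.1, replacing the diagonal entries of $P$ by those of $Q$ costs $O(M^{-3/2})$. After multiplying by $t/((r_a+t)(r_b+t))$, we obtain

$$v(a)\,\mathbb E|P_{bu}|^2=v(b)\,\mathbb E|P_{au}|^2+O(M^{-3/2}).$$

This is trivial for $a=b$. Sum over $a\ne u$, and use $c\le v\le1$ together with

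$$\sum_{a\ne u}\mathbb E|P_{au}|^2=\mathbb E[P_{uu}(1-P_{uu})]=v(u)+O(1/M).\qquad\square$$

### 7.2. Proof of Theorem 3.1

For each quadruple, write $\Gamma=\bar\Gamma+\tilde\Gamma$ with $\bar\Gamma=\mathbb E\Gamma$. Then

$$D=\bar D+L+M^{-1}\operatorname{Re}\det\tilde\Gamma,\qquad L=M^{-1}\operatorname{Re}\operatorname{tr}\big(\operatorname{adj}(\bar\Gamma)\tilde\Gamma\big). \tag{11}$$

The entries of $\operatorname{adj}(\bar\Gamma)/M$ have modulus at most one, and those of $\Gamma$ are $2\sqrt M$-Lipschitz. By (9) and a union bound, there is an event $\mathcal E$ of probability at least $1-\alpha/2$ on which all entries of all the matrices $\tilde\Gamma$ have modulus at most $C\sqrt\ell$. On $\mathcal E$,

$$|D-\bar D-L|\le C\ell/M,\qquad |D-\bar D|\le C\psi_2. \tag{12}$$

Part (i) now follows from Theorem 2.2. If $R_j=R_k$, every $D_{jk,pq}$ is at most $C\psi_2$. Otherwise, choose $p$ and $q$ as other members of the clusters of $j$ and $k$. Then $D_{jk,pq}\ge c\delta^2-C\psi_2$.

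Part (ii) requires a bound on averages of $L$.

**Lemma 7.2.** Let $\pi\ge0$ be deterministic weights on quadruples of distinct indices, with total mass at most $n$. Suppose that all one-coordinate marginals are at most $1$ and all two-coordinate marginals are at most $2/m$. Put $\Omega_\pi=\sum\pi_{jkpq}(d_{jk}^2+d_{pq}^2)$. With probability at least $1-30e^{-20n\ell}$,

$$\Big|\sum\pi_{jkpq}L_{jk,pq}\Big|\le C\Big(\sqrt{\Omega_\pi n\ell/M}+n\psi_m\Big).$$

*Proof.* Substitute $P=\bar P+\Xi$ in the four positions. This splits $L$ into fifteen terms, one for each nonempty set of positions carrying a $\Xi$. We bound the weighted sum of each term outside an event of probability $2e^{-x}$, where $x=20n\ell$.

*Terms with one $\Xi$.* Consider $\Xi_j$, the other positions being analogous. The term is the derivative of $M^{-1}\operatorname{Re}\det\bar\Gamma$ when $(\mathbb EA_{jk},\mathbb EB_{jk})$ moves in the direction $(\Xi_j(I-\bar P_k),-\Xi_j\bar P_k)$. A column operation lets us replace $\mathbb EA_{pq}$ by $\mathbb EA_{pq}-(t_q/t_p)\mathbb EB_{pq}$. By (2) and Lemma 2.1,

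$$\|\mathbb EA_{pq}-(t_q/t_p)\mathbb EB_{pq}\|_F\le C(d_{pq}+M^{-3/2}). \tag{13}$$

The other two deterministic matrices in each product have Frobenius norm at most $\sqrt M$. The term is therefore a linear form in $\Xi_j$ of norm at most $C(d_{pq}+M^{-3/2})$.

By Cauchy–Schwarz and the bound on the one-coordinate marginals, the weighted sum has squared Lipschitz constant at most $C(\Omega_\pi+nM^{-3})$. By (9), its modulus is at most $C\sqrt{(\Omega_\pi+nM^{-3})x/M}$ with the required probability.

*Terms with at least two $\Xi$'s.* Select two positions carrying a $\Xi$, say those of $j$ and $p$. Every factor in the traces has spectral norm at most one. The term is thus a real bilinear form in $(\Xi_j,\Xi_p)$, of norm at most $4$, with coefficients depending only on $P_k,P_q$. Let $Z$ be its weighted sum.

Colour the indices independently and uniformly with four colours. Let $Z_\chi$ be $4^4$ times the sum restricted to quadruples coloured $(1,2,3,4)$. Then $Z=\mathbb E_\chi Z_\chi$. Conditionally on the colouring and on the projections of colours 2 and 4,

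$$Z_\chi=y^T\Lambda y',$$

where $y$ and $y'$ collect the real coordinates of the Hermitian matrices $\sqrt M\,\Xi_i$ of colours 1 and 3. These two vectors are independent. By (9), each satisfies $\mathbb Ee^{h^Ty}\le e^{C\|h\|^2}$ for all $h$.

The $(j,p)$ block of $\Lambda$ has size $M^2\times M^2$ and norm at most $C\pi_{jp}/M$, where $\pi_{jp}$ is the two-coordinate marginal. The matrix $(\pi_{jp})$ has row and column sums at most one. Therefore

$$\|\Lambda\|\le C/M,\qquad \|\Lambda\|_F^2\le C\sum_{j,p}\pi_{jp}^2\le Cn/m.$$

We use the Gaussian comparison from the proof of the Hanson–Wright inequality [15]. With $g$ standard Gaussian and $|\theta|\le cM$,

$$\mathbb Ee^{\theta y^T\Lambda y'}\le\mathbb Ee^{C\theta^2\|\Lambda y'\|^2}=\mathbb Ee^{\sqrt{2C}\,\theta g^T\Lambda y'}\le\mathbb Ee^{C'\theta^2\|\Lambda^Tg\|^2}\le e^{C''\theta^2n/m}.$$

By Jensen's inequality the same bound holds for $\mathbb Ee^{\theta Z}$. Chernoff's bound gives $|Z|\le C(\sqrt{nx/m}+x/M)\le Cn\psi_m$ with the required probability. □

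We now prove part (ii). Each $w_{\mathcal C}$ is symmetric and doubly stochastic, with entries at most $2/m$. If the indicator in (5) is dropped, the one-coordinate marginals equal one. Each two-coordinate marginal is then a product of one, two or three such matrices, so its entries are at most $2/m$. Hence Lemma 7.2 applies to the weights (5).

*Counting competitors.* Fix a candidate $\mathcal C\ne\mathcal C_0$. The masses of $\pi^{\mathcal C_0,\mathcal C}$ and $\pi^{\mathcal C,\mathcal C_0}$ are

$$n_1=\sum_j\frac{|\mathcal C(j)\setminus\mathcal C_0(j)|}{|\mathcal C(j)|-1},\qquad n_2=\sum_j\frac{|\mathcal C_0(j)\setminus\mathcal C(j)|}{|\mathcal C_0(j)|-1}.$$

Put $n=n_1+n_2$. Call $j$ *displaced* if

$$|\mathcal C(j)\cap\mathcal C_0(j)|\le\tfrac12\max\{|\mathcal C(j)|,|\mathcal C_0(j)|\}.$$

Each displaced index contributes at least $1/2$ to $n$, so their number $h$ is at most $2n$.

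Suppose two undisplaced indices share a block of one partition. Their blocks in the other partition each contain more than half of that block, so they coincide. The two partitions thus agree on the undisplaced indices, and in particular $h\ge1$.

A competitor is specified by choosing its displaced indices and inserting them one at a time. There are therefore at most $K^{2h}$ competitors with a given $h$. Apply Lemma 7.2 to both weights of every competitor. The total failure probability is at most

$$60\sum_{h\ge1}K^{2h}(\alpha/K)^{10h}\le\alpha/2.$$

From now on, assume that all these bounds hold and that $\mathcal E$ occurs.

*Comparing scores.* Put $\Omega=\sum_{j,k}w_{\mathcal C}(j,k)d_{jk}^2$.

On the support of $\pi=\pi^{\mathcal C_0,\mathcal C}$ we have $R_p=R_j$ and $R_q=R_k$. Hence $\Omega_\pi=2\Omega$, and Theorem 2.2(ii) gives $\sum\pi\bar D\ge c\Omega-Cn/M$.

On the support of $\pi=\pi^{\mathcal C,\mathcal C_0}$ we have $R_j=R_k$, so $d_{pq}^2\le2d_{jp}^2+2d_{kq}^2$. Hence $\Omega_\pi\le4\Omega$, and Theorem 2.2(i) gives $|\sum\pi\bar D|\le Cn/M$.

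Combining these facts with (12) and Lemma 7.2,

$$\begin{aligned}S(\mathcal C_0,\mathcal C)-S(\mathcal C,\mathcal C_0)&\ge c\Omega-\lambda n_1+\lambda n_2-C\sqrt{\Omega n\ell/M}-Cn\psi_m\\&\ge\tfrac c2\Omega-\lambda n_1+\lambda n_2-C'n\psi_m .\end{aligned}$$

Choose $C_1\ge2C'$ and $c_1\le c/4$. Every nonzero $d_{jk}^2$ is then at least $4\lambda/c$, so $\frac c2\Omega\ge2\lambda n_1$. The difference of scores is at least $\lambda n/2>0$. Thus $\mathcal C_0$ beats every competitor. □

### 7.3. Proof of Theorem 4.1

Assume $H_0$ and take the common covariance to be diagonal. Put $\rho=t_2/t_1$ and

$$U=A_{12}-\rho B_{12},\qquad V=A_{34}-(t_4/t_3)B_{34}.$$

These matrices are independent and have bounded spectral norm. By (9) and (13), for fixed $Y$ and $x\ge1$,

$$\mathbb P\big(|\langle U,Y\rangle|>C\|Y\|_F\sqrt{x/M}\big)\le4e^{-x}, \tag{14}$$

and likewise for $V$. Row and column operations give

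$$\det\Gamma_{12,34}=\langle U,V\rangle\langle B_{12},B_{34}\rangle-\langle U,B_{34}\rangle\langle B_{12},V\rangle .$$

The three inner products involving $U$ or $V$ are $O_P(1)$ by (14). Also, $M^{-1}\langle B_{12},B_{34}\rangle$ is within $o_P(1)$ of $\tau((I-Q_1)Q_2Q_4(I-Q_3))$, which is real and at least $c$. Hence

$$\frac{MD_{12,34}}{|\langle B_{12},B_{34}\rangle|}=\operatorname{Re}\langle U,V\rangle+o_P(1). \tag{15}$$

*Second moments.* Let $v_k$ be the function of Lemma 7.1 for $P_k$. We identify functions of the coordinate index with diagonal matrices. Expand $U=P_1-\rho P_2+(\rho-1)P_1P_2$ around the means, and use

$$I+(\rho-1)Q_2=\sqrt{\rho v_2/v_1},\qquad \rho I-(\rho-1)Q_1=\sqrt{\rho v_1/v_2}.$$

For $a\ne b$, up to an error $O(M^{-2})$ in $L^2$,

$$U_{ab}=\sqrt{\frac{\rho v_2(b)}{v_1(b)}}\,(\Xi_1)_{ab}-\sqrt{\frac{\rho v_1(a)}{v_2(a)}}\,(\Xi_2)_{ab}+(\rho-1)(\Xi_1\Xi_2)_{ab}.$$

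Cross moments between the three terms vanish by independence and centring. By phase invariance,

$$\mathbb E|(\Xi_1\Xi_2)_{ab}|^2=\sum_u\mathbb E|(\Xi_1)_{au}|^2\,\mathbb E|(\Xi_2)_{ub}|^2.$$

In $\mathbb E[(\Xi_1\Xi_2)_{ab}(\Xi_1\Xi_2)_{ba}]$, phase invariance forces the two summation indices to be $a$ and $b$ in some order. This moment is therefore $O(M^{-2})$. With $g=\sqrt{v_1v_2}$, Lemma 7.1 now gives

$$\begin{aligned}M\,\mathbb E|U_{ab}|^2&=\omega\,v_1(a)v_2(b)+O(M^{-1/2}),\\ M\,\mathbb E[U_{ab}U_{ba}]&=\eta\,g(a)g(b)+O(M^{-1/2}),\end{aligned} \tag{16}$$

where

$$\eta=\frac{\rho}{\tau(v_1)}+\frac{\rho}{\tau(v_2)},\qquad \omega=\eta+(\rho-1)^2\frac{\tau(v_1v_2)}{\tau(v_1)\tau(v_2)}.$$

Both profiles in (16) have rank one, which is what makes the variance estimable. Let $\omega',\eta',g'$ be the corresponding quantities for $V$, and define

$$2\sigma^2=\omega\omega'\,\tau(v_1v_3)\,\tau(v_2v_4)+\eta\eta'\,\tau(gg')^2\in[c,C]. \tag{17}$$

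*Gaussian limit.* Let $H$ be the Hermitian matrix with zero diagonal and

$$H_{ab}=\tfrac12\big(U_{ab}\overline{V_{ab}}+\overline{U_{ba}}V_{ba}\big),\qquad a\ne b.$$

Let $\theta_a$ be independent uniform phases, independent of the data. By phase invariance of $U$, the variable $\operatorname{Re}\langle U,V\rangle$ has the law of

$$\operatorname{Re}\sum_aU_{aa}\overline{V_{aa}}+\zeta,\qquad \zeta=\sum_{a\ne b}H_{ab}\theta_a\bar\theta_b .$$

By (14), the first sum has second moment at most $CM^{-1}\sum_a\mathbb E|V_{aa}|^2=O(1/M)$.

By (16), $\mathbb E\|H\|_F^2=\sigma^2+o(1)$. Moreover, $\|H\|_F$ is a $C$-Lipschitz function of the projections. Hence $\|H\|_F=\sigma+o_P(1)$.

For a unit vector $y$, we have $y^HHy=\operatorname{Re}\langle U,Y\rangle$, where $Y$ depends only on $y,V$ and $\|Y\|_F\le\max_{ab}|V_{ab}|$. Condition on $V$ and apply (14) with $x=6M$ on a $1/4$-net of the unit sphere, of size at most $9^{2M}$. With probability tending to one,

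$$\|H\|\le C\max_{ab}|V_{ab}|\le C'\sqrt{(\log M)/M}.$$

We use de Jong's theorem [16, Theorem 2.1]. It concerns sums $\sum_{a<b}\zeta_{ab}$, where $\zeta_{ab}$ is a function of the $a$th and $b$th members of an independent family and has conditional mean zero given either one. The standardised sum is asymptotically $\mathcal N(0,1)$ if its fourth moment tends to 3 and $\max_a\sum_b\mathbb E\zeta_{ab}^2$ is negligible against the total variance.

Conditionally on $H$, our $\zeta$ has this form. Its variance is $\|H\|_F^2$, and the maximum above is at most $2\|H\|^2$. In its fourth moment, only pairs of doubled edges and four-cycles survive, so

$$\mathbb E_\theta\zeta^4=3\|H\|_F^4+O\Big(\operatorname{tr}H^4+\sum_a\Big(\sum_b|H_{ab}|^2\Big)^2\Big)=3\|H\|_F^4+O(\|H\|^2\|H\|_F^2).$$

Both conditions hold in probability. It follows that $\operatorname{Re}\langle U,V\rangle/\sigma$ converges in law to $\mathcal N(0,1)$.

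*Variance estimation.* By (9) and (13), $\|\hat U-U\|+\|\hat V-V\|=o_P(1)$. By phase invariance and (16), up to $o(1)$ in spectral norm,

$$\mathbb EUU^H=\omega\tau(v_2)v_1,\qquad \mathbb EU^HU=\omega\tau(v_1)v_2,\qquad \mathbb EU^2=\eta\tau(g)g,$$

and similarly for $V$. By (9), normalised traces of fixed products of $U,V$ and their adjoints concentrate around their means. Substituting in (6) and using independence, its two fractions are within $o_P(1)$ of the two terms in (17). Hence $\hat\sigma/\sigma\to1$ in probability. Together with (15), this proves the first claim.

*Consistency.* Now let $d_{12}\to\infty$. By Theorem 2.2 and (11), $D_{12,34}\ge cd_{12}^2-O_P(1)$. Since $|\langle B_{12},B_{34}\rangle|\le M$, it remains to show that $\hat\sigma=O_P(1)$.

With probability tending to one, the normalised traces of $A_{12},B_{12},A_{34},B_{34}$ lie in $[c,1]$. The numerators in (6) are then bounded. Moreover, $\operatorname{tr}B_{12}^2\ge0$ and $\operatorname{tr}(A_{12}B_{12})=-\|P_1P_2P_1^\perp\|_F^2\le0$. Therefore

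$$\tau(\hat U\hat U^H)\ge\tau(\hat U^2)\ge\tau(A_{12}^2)\ge\tau(A_{12})^2.$$

The same holds for $\hat V$, so the denominators in (6) are bounded away from zero. □

### 7.4. Proof of Theorem 5.1

Give every user $M$ Gaussian columns, which can only help the estimator. Let $J$ be as in Proposition 5.2, and put $\Delta=aWJW^H$, with $W$ Haar and $a=\delta/\|J\|_F$. Then $a^2\le2\delta^2/M\le1/4$, so $I+\Delta$ satisfies (As2).

Assign covariance $I+\Delta$ to users $1,\dots,m$ and to one further user $i$, chosen uniformly among the other $K-m$. All remaining users have covariance $I$. Both clusters have at least $m$ members, and recovering the partition identifies $i$.

Let $\mu_s$ be the law of $s$ users with covariance $I+\Delta$, averaged over $W$. Let $\nu$ be the law of one user with covariance $I$. Define

$$k_s=\mathrm{KL}(\mu_{s+1}\,\|\,\mu_s\otimes\nu).$$

Using $\mu_m\otimes\nu^{\otimes(K-m)}$ as reference measure, the mutual information between $i$ and the data is at most $k_m$.

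The number $k_s$ is the mean divergence from $\nu$ of the law of one user given $s$ others. By convexity, conditioning on more information can only increase it. Hence $k_s$ is nondecreasing in $s$, and conditioning on $W$ gives

$$k_m\le M\big(\operatorname{tr}\Delta-\log\det(I+\Delta)\big)\le M\delta^2.$$

For a second bound we use a second-moment calculation, as in covariance testing [17]. Let $\Delta'$ be an independent copy of $\Delta$. Monotonicity, the chain rule, Jensen's inequality and a Gaussian integral give

$$mk_m\le\mathrm{KL}(\mu_{2m}\|\nu^{\otimes2m})\le\log\int\Big(\frac{d\mu_{2m}}{d\nu^{\otimes2m}}\Big)^2d\nu^{\otimes2m}=\log\mathbb E\det(I-\Delta\Delta')^{-2mM}.$$

The logarithmic series gives $-\log\det(I-\Delta\Delta')\le\operatorname{tr}(\Delta\Delta')+Ma^4$. For fixed $\Delta'$, the function $\operatorname{tr}(\Delta\Delta')$ of $W$ has mean zero and is $2a^2\sqrt M$-Lipschitz. By (8),

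$$mk_m\le48m^2M^2a^4+2mM^2a^4\le200m^2\delta^4.$$

Thus $k_m\le\min\{200m\delta^4,M\delta^2\}$. By hypothesis, $\delta^2$ is at most $1/125$ times the larger of $\sqrt{(\log K)/m}$ and $(\log K)/M$. In either case $k_m\le0.013\log K$.

Since $K-m\ge3$ and $K\le(K-m)^2$, Fano's inequality bounds the average error probability below by

$$1-\frac{k_m+\log2}{\log(K-m)}\ge1-0.026-\frac{\log2}{\log3}>\frac13.$$

Some value of $(W,i)$ therefore has error probability at least $1/3$. □

## 8. REFERENCES

[1] J. Nam, A. Adhikary, J.-Y. Ahn, and G. Caire, "Joint spatial division and multiplexing: Opportunistic beamforming, user grouping and simplified downlink scheduling," *IEEE J. Sel. Topics Signal Process.*, vol. 8, no. 5, pp. 876–890, 2014.

[2] K. Ye and L.-H. Lim, "Schubert varieties and distances between subspaces of different dimensions," *SIAM J. Matrix Anal. Appl.*, vol. 37, no. 3, pp. 1176–1197, 2016.

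[3] R. Pereira, X. Mestre, and D. Gregoratti, "Subspace based hierarchical channel clustering in massive MIMO," in *IEEE Globecom Workshops*, 2021, pp. 1–6.

[4] R. Pereira, X. Mestre, and D. Gregoratti, "Clustering complex subspaces in large dimensions," in *IEEE ICASSP*, 2022, pp. 5712–5716.

[5] R. Pereira, X. Mestre, and D. Gregoratti, "Asymptotics of distances between sample covariance matrices," arXiv:2312.14584.

[6] J. Li and S. X. Chen, "Two sample tests for high-dimensional covariance matrices," *Ann. Statist.*, vol. 40, 2012.

[7] M. Ndaoud, "Sharp optimal recovery in the two component Gaussian mixture model," *Ann. Statist.*, vol. 50, 2022.

[8] B. Even, C. Giraud, and N. Verzelen, "Computation-information gap in high-dimensional clustering," arXiv:2402.18378.

[9] C. Auderset, C. Mazza, and E. Ruh, "Grassmannian estimation," arXiv:0809.3697.

[10] M. Dereziński, F. Liang, Z. Liao, and M. W. Mahoney, "Precise expressions for random projections: Low-rank approximation and randomized Newton," in *NeurIPS*, 2020.

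[11] G. Rasch, *Probabilistic Models for Some Intelligence and Attainment Tests*, Danish Institute for Educational Research, 1960.

[12] F. Bunea, C. Giraud, X. Luo, M. Royer, and N. Verzelen, "Model assisted variable clustering: Minimax-optimal recovery and algorithms," *Ann. Statist.*, vol. 48, 2020.

[13] L. Birgé, "Model selection via testing: An alternative to (penalized) maximum likelihood estimators," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 42, 2006.

[14] E. S. Meckes and M. W. Meckes, "Spectral measures of powers of random matrices," arXiv:1210.2681.

[15] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.

[16] P. de Jong, "A central limit theorem for generalized quadratic forms," *Probab. Theory Related Fields*, vol. 75, pp. 261–277, 1987.

[17] T. T. Cai and Z. Ma, "Optimal hypothesis testing for high dimensional covariance matrices," *Bernoulli*, vol. 19, 2013.
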